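\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{Meta-Learning Without History: A Characterization and Tight Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memory-reduced meta-learning computes the hypergradient from the adapted parameters alone and discards the lower-level trajectory. Its standard guarantees assume a strongly convex lower level, which in practice means adapting only a linear head or adding a strong regularizer. In this paper, we determine whether a better learner could remove this restriction. We allow every continuously differentiable learning rule, with unlimited computation. On convex and weakly convex losses, we prove that the history-free rules that ignore additive constants are exactly regularized risk minimization, with a fixed monotone operator in place of the gradient of the regularizer. We then consider overparameterized models with initial residual at most $b$ and a $\beta$-Lipschitz Jacobian whose singular values are at least $\gamma$. Among learners that fit the training data, the least number of lower-level points on which the hypergradient depends is $\Theta(1+\Lambda)$, where $\Lambda=\beta b/\gamma^2$ is the parameter that governs lazy training. The final iterate suffices when $\Lambda<1$. For large $\Lambda$, even halving the residual on one example requires $\Omega(\Lambda)$ points, and every final-iterate hypergradient estimator has worst-case error $\Omega(b/\gamma)$.
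\end{abstract}

\section{Introduction}
Optimization-based meta-learning trains shared parameters by differentiating through the procedure that adapts a model to a task. MAML \citep{finn} and ANIL \citep{raghu} adapt by gradient descent, so their hypergradients involve every lower-level iterate. Implicit differentiation involves only the last one \citep{ghadimiwang,imaml,ji}. \citet{yang} use this fact to design a meta-learner that keeps no historical parameters or gradients, and they report large memory savings with no loss of accuracy.

Their method adapts a regularized last layer. One would like the same savings when the whole network adapts. The lower-level problem then has a manifold of solutions, and the learner must select one of them. Gradient descent makes this selection through its trajectory. However, a meta-learning algorithm is free to use any other rule, such as a learned regularizer, a projection, or an equilibrium equation. The natural question is therefore: \emph{over all possible learners, how much lower-level history does the hypergradient need?} We answer this question up to a constant factor.

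\subsection{Contributions}
\quad 1. We characterize the history-free learners on convex and weakly convex losses (Theorem~\ref{thm:char}). They are in one-to-one correspondence with continuously differentiable monotone maps. The regularized formulation of \citet{yang} and \citet{imaml} is thus necessary, up to replacing a gradient by a monotone operator. This is a converse to implicit differentiation.

2. For overparameterized models, we prove that the optimal amount of history is $\Theta(1+\Lambda)$ (Theorem~\ref{thm:tight}). This is our main result. The lower bound holds for learners that see the entire model and have unlimited computation. It uses only models on which gradient flow converges to zero loss.

3. For Polyak--\L{}ojasiewicz (PL) losses, we show that the history needed for a constant-factor decrease is governed by the ratio of the negative curvature to the PL constant (Corollary~\ref{cor:pl}).

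4. We give a quantitative lower bound that also covers nonsmooth learners (Theorem~\ref{thm:robust}). It shows that, for large $\Lambda$, estimators based on the final iterate are not even approximately correct.

\subsection{Related Work}
Several techniques reduce the cost of differentiating a \emph{given} trajectory. They include checkpointing \citep{griewank}, reversal of the dynamics \citep{maclaurin}, forward-mode differentiation \citep{deleu}, truncation and related expansions \citep{shaban,binom}, and randomized debiasing \citep{ufom}. Implicit methods instead change the learner \citep{imaml,chayti,yang}. We ask how far the second approach can go.

The closest work concerns nonconvex lower levels. \citet{arbel} formulate bilevel problems through selection maps and study the differentiability of the selection made by gradient flow. \citet{vicol} show that the selection affects the outer solution. \citet{dauber} and \citet{vardi} give settings in which no regularizer explains the output of gradient methods. These results concern particular algorithms, whereas ours cover all learners. Oracle lower bounds \citep{carmon,pan} count the queries needed to \emph{find} a solution. They do not bound history, since a strongly convex problem can be expensive to solve and still be differentiated at a single point. We know of no earlier characterization of history-free learners, and of no lower bound on history that holds for all learners.

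Our proofs borrow several ideas. The characterization uses the monotonicity argument of \citet{minty}. The upper bound combines the damped Newton method of \citet{polyak} with the classical uniqueness of nearby projections \citep{federer}. The hard models are branching versions of the chains of \citet{carmon}. The induction on them is inspired by arguments about sensitivity and conflicting certificates for Boolean functions \citep{simon,blum}.

\section{Preliminaries}
\paragraph{Notations} We write $\|\cdot\|$ for the Euclidean and operator norms, and $J^{+}$ for the pseudoinverse of $J$. A map $M$ is monotone if $\langle M(p)-M(p'),p-p'\rangle\ge0$ for all $p,p'$. All losses and models are infinitely differentiable.

\subsection{Meta-Learning}
A task $\mathcal T_i$ has a training loss $g_i(\theta,\phi)$ and a validation loss $f_i(\theta,\phi)$, where $\theta$ is shared and $\phi\in\R^q$ is task-specific. Given a lower-level learner $A$, the meta-learning problem is
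\begin{equation}\label{eq:meta}
\min_\theta\ F(\theta)=\mathbb E_i\big[f_i(\theta,\phi_i(\theta))\big],\qquad \phi_i(\theta)=A\big(g_i(\theta,\cdot)\big).
\end{equation}
A learned initialization is the special case in which the losses depend on $\theta+\phi$.

\begin{definition}
Let $\cC$ be a class of functions on an open convex set $\Omega\subseteq\R^q$. A \emph{family} in $\cC$ is an infinitely differentiable map $(\theta,\phi)\mapsto g_\theta(\phi)$, where $\theta$ ranges over a finite-dimensional box and every $g_\theta$ lies in $\cC$. A \emph{learner} is any map $A:\cC\to\Omega$. It is \emph{smooth} if $\theta\mapsto A(g_\theta)$ is continuously differentiable for every family.
\end{definition}

Smoothness ensures that the hypergradient exists and is continuous. The usual convergence analyses ask for more, namely that it be Lipschitz. Some regularity is indispensable: rounding the output of gradient descent gives a learner whose derivative is zero almost everywhere and carries no information.

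\begin{definition}\label{def:hist}
A smooth learner has \emph{history at most $s$} if each $g\in\cC$ has a set $H(g)\subset\Omega$ of at most $s$ points with the following property. If a one-parameter family has $g_{\theta_0}=g$, and all its members coincide on a neighborhood of $H(g)$, then $\frac{d}{d\theta}A(g_\theta)=0$ at $\theta_0$. The learner is \emph{history-free} if one can take $H(g)=\{A(g)\}$.
\end{definition}

\begin{remark}
Definition~\ref{def:hist} is necessary for any exact backward pass that visits $s$ points. Suppose that a deterministic procedure knows $A$ and $g_{\theta_0}$ completely, and may request any derivatives in $(\theta,\phi)$ at $s$ adaptively chosen values of $\phi$. Let $H(g)$ be the points it visits on the constant family. A family that does not vary near $H(g)$ produces the same answers, so the procedure returns zero on it as well.
\end{remark}

For example, $K$ gradient steps have history at most $K$, and the minimizer of a strongly convex loss is history-free.

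We study two classes. The first is the class $\cG_\rho$ of losses on $\R^q$ with $\nabla^2g\succeq-\rho I$, where $\rho\ge0$. The second describes adaptation of a nonlinear model to $n\le q$ examples. There the learner receives the residual map $r$, which gives predictions minus labels, and the loss is $\frac12\|r\|^2$.

\begin{assumption}\label{ass:model}
Fix $b,\gamma,\beta>0$ and $D\ge4$, and let $\Omega$ be the open ball of radius $Db/\gamma$ about the origin. The map $r:\Omega\to\R^n$ and its Jacobian $J$ satisfy, for all $\phi,\phi'\in\Omega$,
\[
\|r(0)\|\le b,\qquad J(\phi)J(\phi)^T\succeq\gamma^2I,\qquad \|J(\phi)-J(\phi')\|\le\beta\|\phi-\phi'\|.
\]
\end{assumption}

We denote this class by $\cR=\cR(b,\gamma,\beta)$ and put
\[
\Lambda=\beta b/\gamma^2.
\]
Conditions of this kind are standard for overparameterized networks and guarantee that gradient flow reaches zero loss \citep{oymak,liu}. The number $\Lambda$ is a uniform version of the criterion of \citet{chizat}. When it is small, training is \emph{lazy}, meaning that the Jacobian barely changes during adaptation.

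\subsection{Main Challenges}
A solution of $r(\phi)=0$ can be verified at one point, and our learners can find one at no cost. A lower bound therefore cannot rest on the difficulty of search. It must come from the need to select a solution consistently as the model varies. Moreover, the set $H(g)$ may jump, and a learner may have little history on any instance that we fix in advance. We will choose the hard instance by an extremal argument, using only deformations that stay inside the nonconvex set $\cR$.

\section{Methodology}
In this section, we describe a learner that attains the optimal history on $\cR$. It takes damped Gauss--Newton steps until the remaining problem is lazy, and then finishes with one implicit step.

\subsection{Hypergradient Estimation}
Let $K=\max\{0,\lfloor2\Lambda\rfloor-1\}$ and $\Lambda_k=\Lambda-k/2$. Then $\Lambda_k\ge1$ for $k<K$, and $\Lambda_K<1$. Starting from $\phi^0=0$, define
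\begin{align}
\phi^{k+1}&=G_k(\theta,\phi^k),\qquad G_k(\theta,\phi)=\phi-\Lambda_k^{-1}J(\theta,\phi)^{+}r(\theta,\phi),\qquad k<K,\label{eq:gn}\\
\phi^*&=\argmin\big\{\|\phi-\phi^K\|:\ \phi\in\Omega,\ r(\theta,\phi)=0\big\}.\label{eq:proj}
\end{align}
The projection has a multiplier $\nu$ with $\phi^*-\phi^K+J^T\nu=0$. Let $(v,w)$ solve the following system at $\phi^*$:
\begin{equation}\label{eq:kkt}
\begin{pmatrix}I+\nabla_\phi^2(\nu^Tr)&J^T\\J&0\end{pmatrix}
\begin{pmatrix}v\\w\end{pmatrix}=\begin{pmatrix}\nabla_\phi f\\0\end{pmatrix}.
\end{equation}
Differentiating the optimality conditions of \eqref{eq:proj} gives
\begin{equation}\label{eq:hyper}
\frac{d}{d\theta}f(\theta,\phi^*)=\nabla_\theta f-\nabla_\theta\big(\nu^TJv+w^Tr\big)+\Big(\frac{d\phi^K}{d\theta}\Big)^Tv,
\end{equation}
where $\phi^*,\nu,v,w$ are held fixed in the partial derivatives.

\subsection{Algorithm Design}
Algorithm~\ref{alg} evaluates \eqref{eq:hyper}. None of the iterations spent on the linear systems or on the projection is differentiated or stored.

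\begin{algorithm}[ht]
\caption{Adaptation and hypergradient for one task}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Meta-parameters $\theta$; residual map $r$; validation loss $f$; the number $\Lambda$.
\STATE Compute $\phi^0,\dots,\phi^K$ by \eqref{eq:gn}, and $(\phi^*,\nu)$ by \eqref{eq:proj}.
\STATE Solve \eqref{eq:kkt} and set $u=\nabla_\theta f-\nabla_\theta(\nu^TJv+w^Tr)$ at $\phi^*$.
\FOR{$k=K-1,\dots,0$}
\STATE Set $u\leftarrow u+\partial_\theta G_k(\theta,\phi^k)^Tv$, and then $v\leftarrow\partial_\phi G_k(\theta,\phi^k)^Tv$.
\ENDFOR
\STATE \textbf{Output:} Adapted parameters $\phi^*$ and hypergradient $u$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}
We first identify the history-free learners on $\cG_\rho$. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:char}
Let $A$ be a learner on $\cG_\rho$ with $A(g+c)=A(g)$ for all constants $c$. Then $A$ is smooth and history-free if and only if there is a continuously differentiable monotone map $M:\R^q\to\R^q$ such that, for every $g$, the point $A(g)$ is the unique solution of
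\begin{equation}\label{eq:char}
\phi=M\big(-\nabla g(\phi)-\rho\phi\big).
\end{equation}
Every such $M$ defines a learner, and $M$ is determined by $A$. If $M$ is a gradient, which holds whenever $A$ commutes with orthogonal changes of coordinates, then there is a closed convex function $R$ such that
\[
A(g)=\argmin_\phi\Big\{g(\phi)+\frac\rho2\|\phi\|^2+R(\phi)\Big\}\qquad\text{for all }g\in\cG_\rho.
\]
\end{theorem}

Equation~\eqref{eq:char} says that $0\in\nabla g(\phi)+\rho\phi+M^{-1}(\phi)$. Hence a history-free learner cannot make use of second or higher derivatives in its defining equation, and its regularizer must cancel all the negative curvature that the class permits. On convex losses, it is determined by what it does on linear ones. In particular, the only such learner that agrees on linear losses with $K$ gradient steps of size $\eta$ is that of iMAML \citep{imaml}, with regularization weight $1/(K\eta)$.

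Cancelling the negative curvature generally prevents a learner from fitting the data. The next theorem gives the amount of history that fitting requires.

\begin{theorem}\label{thm:tight}
There are absolute constants $C_0,C_1$ such that the following hold under Assumption~\ref{ass:model}.

(i) The learner \eqref{eq:gn}--\eqref{eq:proj} is smooth, satisfies $r(A(r))=0$, and has history at most $\max\{1,\lfloor2\Lambda\rfloor\}$. It is history-free if $\Lambda<1$.

(ii) Suppose that
\begin{equation}\label{eq:dim}
q\ge n+C_1D^2(1+\Lambda)^3\log\big(D(1+\Lambda)\big).
\end{equation}
If a smooth learner has history at most $s$ and satisfies $\|r(A(r))\|\le b/2$ for all $r\in\cR$, then $s>\Lambda/C_0$.
\end{theorem}

Thus the optimal history is $\Theta(1+\Lambda)$ for every target residual between $0$ and $b/2$, already for $n=1$. For $\Lambda\ge C_0$, the proof produces one model and more than $\Lambda/C_0$ perturbations with disjoint supports, each of which moves the output to first order. A generic linear validation loss detects all of them, so tailoring the backward pass to the validation loss does not help.

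We can also state the result in terms of losses. Fix $\Delta,\mu,\rho>0$. Let $\mathcal P$ consist of the nonnegative losses on the open ball of radius $D\sqrt{2\Delta/\mu}$ that satisfy $g(0)\le\Delta$ and $\nabla^2g\succeq-\rho I$, and that obey the PL inequality $\|\nabla g\|^2\ge2\mu g$ wherever $g\le\Delta$.

\begin{corollary}\label{cor:pl}
For every $\epsilon\in(0,1)$, some smooth learner on $\mathcal P$ attains $g(A(g))\le\epsilon\Delta$ with history at most $\lceil2(1+\rho/\mu)\log(1/\epsilon)\rceil$. If \eqref{eq:dim} holds with $n=1$ and $\Lambda=\rho/(2\mu)$, then every smooth learner that attains $g(A(g))\le\Delta/4$ on $\mathcal P$ needs history greater than $\rho/(2C_0\mu)$.
\end{corollary}

The PL inequality can replace strong convexity in the convergence analysis of gradient descent. Corollary~\ref{cor:pl} shows that it cannot do so in history-free differentiation.

Theorem~\ref{thm:tight} concerns exact derivatives of smooth learners. Our last result quantifies the error and assumes only absolute continuity. In return, it treats all the stored points as outputs to be differentiated.

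\begin{theorem}\label{thm:robust}
Suppose that $\Lambda\ge4C_0s$ and that \eqref{eq:dim} holds. Let $X_1,\dots,X_s:\cR\to\Omega$ be absolutely continuous along every segment in $\cR$, with $\|r(X_s(r))\|\le b/2$ for all $r$. Put $\delta=10^{-6}b/(\gamma s)$. Then there are a segment $r_\theta=r+\theta h$, $\theta\in[0,1]$, in $\cR$ and a set of $\theta$ of positive measure on which $h$ vanishes within distance $\delta$ of every $X_i(r_\theta)$, and yet
\[
\max_i\Big\|\frac{d}{d\theta}X_i(r_\theta)\Big\|\ge\delta.
\]
\end{theorem}

Take $s=1$. An estimator that examines the dependence on $\theta$ only near the final iterate cannot distinguish this segment from a constant family. For a suitable linear validation loss with unit gradient, it therefore errs by at least $\delta/2=\Omega(b/\gamma)$ on one of the two. This holds however many lower-level or conjugate-gradient iterations it runs.

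\begin{remark}
The lower bounds are worst-case statements over a class of models, and a particular architecture may need less history. They count the points on which the hypergradient depends. These points may be stored or recomputed, and an unbiased random estimator may sample among them.
\end{remark}

\section{Conclusion}
We have determined when meta-learning can discard its lower-level trajectory. On convex and weakly convex losses, doing so amounts to monotone regularization. For overparameterized models, it is possible in the lazy regime, and beyond that regime the necessary history grows linearly with $\Lambda$. It remains open whether the error bound of Theorem~\ref{thm:robust} holds for the output alone when $s>1$.

\appendix
\section*{Technical Appendices}
\textbf{Outline.} Appendix~\ref{app:not} fixes notation and defines the hard models. Appendix~\ref{app:proofs} proves six lemmas, and then Theorem~\ref{thm:char}, Theorem~\ref{thm:tight}, Corollary~\ref{cor:pl}, and Theorem~\ref{thm:robust}.

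\section{Notations}\label{app:not}
The letter $C$ denotes absolute constants. Supports are closures relative to $\Omega$. A test function is a smooth function with compact support in $\Omega$, and $\|h\|_{C^2}=\sup_\Omega(|h|+\|\nabla h\|+\|\nabla^2h\|)$.

Fix a smooth function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\sigma'>0$ on $(0,1)$. Since $\sigma\ge0$, Taylor's formula gives $\sigma'^2\le2\|\sigma''\|_\infty\sigma$. Put
\[
\Gamma(z)=\int_{-\infty}^z\sigma,\qquad \Psi(z)=\sigma(z-3),\qquad P(z)=\frac1{1+e^z}.
\]
Note that $P'\le-1/60$ on $[-2,4]$.

\paragraph{Normalization.} Let $\gamma_0=1/200$, let $\beta_0\ge1$ be the absolute constant of Lemma~\ref{lem:model}, and set $C_0=8\beta_0/\gamma_0^2$. Fix an integer $d\ge1$ with $C_0d\le\Lambda$. Put $b_0=8d$ and $\ell=b/(1600d\gamma)$. The map $r\mapsto(b/b_0)r(\cdot/\ell)$ embeds $\cR_0=\cR(b_0,\gamma_0,\beta_0)$ into $\cR$, because $\beta_0b_0/\gamma_0^2\le\Lambda$. We therefore prove the lower bounds on $\cR_0$, whose domain has radius $R_0=1600Dd$.

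We fix the last $n-1$ residuals to be the last $n-1$ coordinates of $\phi$. Only the first residual varies, and we identify a model with this scalar function.

\paragraph{The tree.} Let $n_0=\lfloor8R_0^2\rfloor+1$ and $N=2dn_0+2$. Take the complete $N$-ary tree of depth $d$. Write $u\succeq v$ if $u$ is $v$ or a descendant of $v$.

We use the existence of restricted isometries \citep{baraniuk}: if $q'\ge Ck\log m$, then there are $m$ vectors in $\R^{q'}$ such that the Gram matrix of any $k$ or fewer of them has spectrum in $[\frac12,2]$. By \eqref{eq:dim}, we may assign such vectors $a_w$ to the non-root nodes, with $k=3n_0$, using only the first $q-n+1$ coordinates. Define
\[
z_w(\phi)=\langle a_w,\phi\rangle,\qquad z_{\rm root}\equiv4,\qquad U_v=\{\phi\in\Omega:\ z_u(\phi)>2\text{ for some }u\succeq v\}.
\]
At any $\phi\in\Omega$, fewer than $n_0$ non-root nodes have $|z_w|\ge\frac12$, since otherwise $n_0/4\le2R_0^2$. We say that $\phi$ \emph{sees} a non-root node $c$ if $z_u(\phi)\ge\frac12$ for some $u\succeq c$. A point therefore sees fewer than $n_0$ children of any node.

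For distinct siblings $c,c'$, put $\alpha_c=\sigma\big(\sum_{u\succeq c}\sigma(z_u-1)\big)$ and
\begin{equation}\label{eq:Q}
Q_{c,c'}=\frac{1+\alpha_c-\alpha_{c'}}2P(z_c)+\frac{1-\alpha_c+\alpha_{c'}}2P(z_{c'})+1-\alpha_c-\alpha_{c'}.
\end{equation}
This function is symmetric in $c,c'$ and takes values in $[-1,2]$. It equals $P(z_c)$ when $(\alpha_c,\alpha_{c'})=(1,0)$.

\paragraph{Tree models.} Give each leaf $w$ a weight $\omega_w\in[0,6]$. Give each internal node $w$ a weight $\omega_w\in[0,1]$, two distinct children $c_w,c'_w$, and a number $t_w\in[0,1]$. Set $L_w=(1-t_w)P(z_{c_w})+t_wQ_{c_w,c'_w}$ and
\begin{equation}\label{eq:tree}
r=b_0+\sum_w\Gamma(-z_w-1)+\sum_{w\text{ internal}}\omega_w\Psi(z_w)(L_w-2)-\sum_{w\text{ leaf}}\omega_w\Gamma(z_w-3).
\end{equation}
A set $T$ of nodes is \emph{full} if it satisfies the following conditions:
\begin{itemize}
\item $T$ contains the root, and $\omega_w\ge1$ for all $w\in T$;
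\item for each internal $w\in T$, we have $c_w\in T$, and also $c'_w\in T$ if $t_w>0$.
\end{itemize}
We call \eqref{eq:tree} a \emph{tree model} if it has a full set.

Let $v$ have depth $j$. A tree model \emph{leads to $v$} if every strict ancestor $w$ of $v$ has $\omega_w=1$, $t_w=0$ and $v\succeq c_w$, and all other nodes outside the subtree of $v$ have weight zero. Define
\[
\cK_v=\big\{r+e:\ r\text{ is a tree model leading to }v,\ \supp e\subset U_v,\ \|e\|_{C^2}<10^{-4}2^{-j}\big\}.
\]
If $c$ is a child of $v$, then $\cK_c\subset\cK_v$ and $U_c\subset U_v$.

\section{Proofs of the Main Results}\label{app:proofs}
\subsection{Technical Lemmas}
Lemma~\ref{lem:rigid} turns the condition on derivatives in Definition~\ref{def:hist} into a global statement.

\begin{lemma}\label{lem:rigid}
Let $A$ be smooth and history-free on $\cG_0$. If $g,g'\in\cG_0$ agree near $A(g)$, then $A(g')=A(g)$.
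\end{lemma}
\begin{proof}
Suppose that they agree on an open set $O\ni A(g)$, and put $a(t)=A((1-t)g+tg')$. Then $a'(t)=0$ whenever $a(t)\in O$. Hence $\{t:a(t)=a(0)\}$ is both open and closed in $[0,1]$.
\end{proof}

Lemma~\ref{lem:convexglue} combines pieces of two convex losses into one.

\begin{lemma}\label{lem:convexglue}
Let $g,g'\in\cG_0$ and suppose that $\langle\nabla g(\phi)-\nabla g'(\phi'),\phi-\phi'\rangle>0$. Then some $g''\in\cG_0$ equals $g$ near $\phi$, and equals $g'$ plus a constant near $\phi'$.
\end{lemma}
\begin{proof}
Let $l$ and $l'$ be the tangent affine functions of $g$ at $\phi$ and of $g'$ at $\phi'$. The hypothesis says that $(l-l')(\phi)>(l-l')(\phi')$. After adding a constant to $g'$, we have $l(\phi)>l'(\phi)$ and $l'(\phi')>l(\phi')$.

For $\varepsilon\in(0,1)$, write $t=\|x-\phi\|/\varepsilon$ and define
\[
\tilde g(x)=l(x)+\big(1-\sigma(t-1)\big)\big(g(x)-l(x)\big)+B\varepsilon^2\,\Gamma\big(\tfrac t2-\tfrac14\big).
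\]
The last term is smooth and convex, and it vanishes for $t\le\frac12$. Thus $\tilde g=g$ near $\phi$, and $\nabla^2\tilde g\succeq0$ for $t\le1$ and for $t\ge2$. For $1\le t\le2$, the function $g-l$ is $O(\varepsilon^2)$ and its gradient is $O(\varepsilon)$, so the Hessian of the middle term is bounded uniformly in $\varepsilon$. On the same set, the Hessian of the last term is at least a positive constant times $BI$. So $\tilde g$ is convex for a large $B$ that does not depend on $\varepsilon$. Moreover, $\tilde g(\phi')=l(\phi')+O(\varepsilon)$.

Construct $\tilde g'$ in the same way. For small $\varepsilon$, we have $\tilde g>\tilde g'$ at $\phi$ and $\tilde g'>\tilde g$ at $\phi'$. Take $g''=\frac12(\tilde g+\tilde g'+\kappa(\tilde g-\tilde g'))$, where $\kappa$ is a smooth convex function that equals $|\cdot|$ outside a sufficiently small interval. This is a convex, coordinatewise nondecreasing function of $(\tilde g,\tilde g')$, so it is convex. It equals $\tilde g$ near $\phi$ and $\tilde g'$ near $\phi'$.
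\end{proof}

Lemma~\ref{lem:model} verifies Assumption~\ref{ass:model} with constants $\gamma_0,\beta_0$ that do not depend on the tree.

\begin{lemma}\label{lem:model}
For an absolute constant $\beta_0$, every member of $\cK_{\rm root}$ lies in $\cR_0$, as do all its sufficiently small perturbations in $\|\cdot\|_{C^2}$.
\end{lemma}
\begin{proof}
We first regard a tree model as a function $\bar r(z)$ of independent variables $z_w$, one for each non-root node.

(a) \emph{Slope.} In \eqref{eq:Q}, the coefficients of $P(z_c)$ and $P(z_{c'})$ are nonnegative and sum to one. The derivative with respect to $\alpha_c$ is $\frac12(P(z_c)-P(z_{c'}))-1<0$, and likewise for $\alpha_{c'}$. Since $L_w\le2$, every term of \eqref{eq:tree} is nonincreasing in every variable. It suffices to find one term with a steep partial derivative.

Let $T$ be full, and let $w$ be a deepest node of $T$ with $z_w\ge4$. Such a node exists because the root qualifies. If $w$ is a leaf, then $\partial_w\bar r\le-1$. Otherwise $\omega_w\Psi(z_w)=1$, and $w$ has a child $c\in T$ such that $P(z_c)$ has coefficient at least $\frac12$ in $L_w$. The choice of $w$ gives $z_c<4$. If $z_c\ge-2$, then $\partial_c\bar r\le-1/120$. If $z_c<-2$, then the term $\Gamma(-z_c-1)$ gives $\partial_c\bar r\le-1$. In all cases, $\|\nabla\bar r\|\ge1/120$.

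(b) \emph{Curvature.} Fix a direction $\xi$, with $\xi_{\rm root}=0$. The function $\alpha_c$ is locally constant unless $\sum_{u\succeq c}\sigma(z_u-1)\le1$, and in that case $\sum_{u\succeq c}\sigma'(z_u-1)^2\le C$. By the Cauchy--Schwarz inequality,
\[
|\partial_\xi\alpha_c|^2+|\partial_\xi^2\alpha_c|\le C\sum_{u\succeq c}\xi_u^2.
\]
Call $c$ \emph{exposed} if its parent $w$ has $z_w\ge3$ and if $z_u\le2$ for all $u\succeq c$. If $c$ is not exposed, then either $\Psi(z_w)$ vanishes locally or $\alpha_c$ is locally constant. Hence the second derivative along $\xi$ of $\omega_w\Psi(z_w)(L_w-2)$ is bounded in absolute value by
\[
C\Big(\xi_w^2+\xi_{c_w}^2+\xi_{c'_w}^2+\sum_{c\in\{c_w,c'_w\}\text{ exposed}}\ \sum_{u\succeq c}\xi_u^2\Big).
\]
Distinct exposed nodes have disjoint subtrees. Indeed, if one were strictly below another, its parent would have both $z\ge3$ and $z\le2$. Summing over $w$ and adding the separable terms gives $\|\nabla^2\bar r\|\le C$.

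(c) \emph{Change of variables.} Near $z(\phi)$, the function $\bar r$ depends only on the variables with $|z_w|\ge\frac12$, and on the two chosen children of these nodes and of the root. There are fewer than $3n_0$ such variables. The restricted isometry property gives $\|\nabla r\|\ge1/(120\sqrt2)>1/170$ and $\|\nabla^2r\|\le2C$. The gradient of $r$ is orthogonal to the gradients of the fixed residuals. Finally, $r(0)=b_0-\frac32+t_{\rm root}$ lies in $[b_0-\frac32,b_0-\frac12]$. With $\beta_0=2C+1$, all conditions of $\cR_0$ hold with a margin larger than $10^{-4}$.
\end{proof}

Lemma~\ref{lem:glue} connects models that lead to different children, without leaving the class.

\begin{lemma}\label{lem:glue}
Let $c\ne c'$ be children of $v$, and let $r\in\cK_c$ and $r'\in\cK_{c'}$. There are a model $r^*$ and a path of two segments in $\cK_v$ from $r$ to $r^*$. The directions of both segments are supported in $U_v$ and vanish on the open set
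\[
O_{c,c'}=\{z_u<1\text{ for all }u\succeq c'\}\cap\big(U_c\cup\{z_v<3\}\big).
\]
The same holds, with the same $r^*$, when $(r,c)$ and $(r',c')$ are exchanged.
\end{lemma}
\begin{proof}
Write
\[
r=r_{\rm com}+\Psi(z_v)(P(z_c)-2)+E,\qquad r'=r_{\rm com}+\Psi(z_v)(P(z_{c'})-2)+E'.
\]
Here $E$ collects the weighted terms of the subtree of $c$ and the perturbation $e$, so that $\supp E\subset U_c$. Similarly, $\supp E'\subset U_{c'}$. Put
\[
r^*=r_{\rm com}+\Psi(z_v)(Q_{c,c'}-2)+E+E',
\]
and move from $r$ to $r+E'$ and then to $r^*$.

On the first segment, a full set of $r$ remains full. On the second, $t_v$ runs from $0$ to $1$, and the union of full sets of $r$ and $r'$ is full. The two perturbations add up to less than the bound allowed in $\cK_v$. So the path lies in $\cK_v$.

The directions are $E'$ and $\Psi(z_v)(Q_{c,c'}-P(z_c))$, and both are supported in $U_v$. On $O_{c,c'}$ we have $E'=0$ and $\alpha_{c'}=0$, and either $\alpha_c=1$ or $\Psi(z_v)=0$. Hence both directions vanish there.
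\end{proof}

In the next two lemmas, $A$ is a smooth learner on $\cR_0$ with finite history. For $r\in\cK_{\rm root}$ and $\|h\|_{C^2}<\infty$, let $\partial_hA(r)=\frac d{dt}A(r+th)|_{t=0}$. By Lemma~\ref{lem:model} and smoothness, this derivative exists and is linear in $h$. A point is \emph{sensitive} for $r$ if each of its neighborhoods contains the support of a test function $\psi$ with $\partial_\psi A(r)\ne0$. Let $S(r)$ be the set of sensitive points.

\begin{lemma}\label{lem:sens}
We have $S(r)\subseteq H(r)$. Moreover, $\partial_hA(r)=0$ whenever $\supp h\cap S(r)=\emptyset$.
\end{lemma}
\begin{proof}
The inclusion follows from Definition~\ref{def:hist}. For each $x\in H(r)\setminus S(r)$, choose a neighborhood in which every test function has zero derivative, and a test function $\zeta_x$ supported there that equals $1$ near $x$. Take these supports to be disjoint. Each $\zeta_xh$ has zero derivative. So does $h-\sum_x\zeta_xh$, because it vanishes near $H(r)$.
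\end{proof}

Lemma~\ref{lem:persist} is the key step. It shows that a set of sensitive points of maximum size survives changes made away from it.

\begin{lemma}\label{lem:persist}
Suppose that every member of $\cK_v$ has at most $m$ sensitive points in $U_v$, and that $S(r)\cap U_v$ consists of $m$ points $x_1,\dots,x_m$. Let $r+th\in\cK_v$ for $t\in[0,1]$, where $h$ is supported in $U_v$ and vanishes near each $x_i$. Then $S(r+h)\cap U_v=\{x_1,\dots,x_m\}$.
\end{lemma}
\begin{proof}
Choose disjoint open balls $B_i\subset U_v$ about the $x_i$ on which $h=0$. Choose test functions $\psi_i$ supported in $B_i$ with $\partial_{\psi_i}A(r)\ne0$. For $t\in[0,1]$ and $y$ in a small box about $0\in\R^m$, the model $r+th+\sum_iy_i\psi_i$ lies in $\cK_v$. Let $G(t,y)$ be the output of $A$ on this model, and set
\[
I=\{t\in[0,1]:\ \partial_{y_i}G(t,0)=\partial_{y_i}G(0,0)\text{ for all }i\}.
\]
Since $G$ is continuously differentiable, $I$ is closed, and it contains $0$.

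Let $t_0\in I$. All the vectors $\partial_{y_i}G$ are nonzero on a box about $(t_0,0)$. At each point of this box, Lemma~\ref{lem:sens} places a sensitive point in every $B_i$. By hypothesis, there is no other sensitive point in $U_v$. Hence $\supp h$ contains no sensitive point, and Lemma~\ref{lem:sens} gives $\partial_tG=0$ throughout the box. So $G$, and with it each $\partial_{y_i}G$, is independent of $t$ there. This shows that $I$ is open in $[0,1]$.

It follows that $1\in I$, and so $\partial_{\psi_i}A(r+h)\ne0$. Since the balls may be arbitrarily small, every $x_i$ is sensitive for $r+h$. By hypothesis, there are no others in $U_v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
\begin{proof}
Adding $\frac\rho2\|\cdot\|^2$ is a bijection from $\cG_\rho$ to $\cG_0$, so we may assume that $\rho=0$.

(a) \emph{Necessity.} For $g,g'\in\cG_0$, write $\phi=A(g)$, $\phi'=A(g')$, $p=-\nabla g(\phi)$ and $p'=-\nabla g'(\phi')$. We claim that
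\begin{equation}\label{eq:mono}
\langle p-p',\phi-\phi'\rangle\ge0.
\end{equation}
Otherwise $\phi\ne\phi'$, and Lemma~\ref{lem:convexglue} provides a loss $g''$. Lemma~\ref{lem:rigid} and invariance under constants then give both $A(g'')=\phi$ and $A(g'')=\phi'$, which is impossible.

Define $M(p')=A(-\langle p',\cdot\rangle)$. This map is continuously differentiable because $A$ is smooth, and it is monotone by \eqref{eq:mono}. For a general $g$, apply \eqref{eq:mono} to the linear loss with $p'=p-\varepsilon w$. This gives $\langle w,\phi-M(p-\varepsilon w)\rangle\ge0$ for all $w$ and all $\varepsilon>0$. Letting $\varepsilon\to0$ yields $\phi=M(p)$, which is \eqref{eq:char}. Applying \eqref{eq:char} to linear losses shows that no other $M$ is possible.

(b) \emph{Uniqueness of the solution.} Now let $M$ be any continuously differentiable monotone map. If $\phi$ and $\phi'$ both solve \eqref{eq:char}, then monotonicity of $M$ and of $\nabla g$ forces $\langle\nabla g(\phi)-\nabla g(\phi'),\phi-\phi'\rangle=0$. This quantity is a sum of two nonnegative Bregman divergences, so $\phi'$ minimizes $g-\langle\nabla g(\phi),\cdot\rangle$. Hence $\nabla g(\phi')=\nabla g(\phi)$, and \eqref{eq:char} gives $\phi'=\phi$.

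(c) \emph{Existence and smoothness.} The map $\phi\mapsto\phi-M(-\nabla g(\phi))$ has Jacobian $I+M'W$, where $W=\nabla^2g\succeq0$. If $(I+M'W)v=0$, then $v^TWv=-(Wv)^TM'(Wv)\le0$. So $Wv=0$, and then $v=0$. The Jacobian is therefore invertible.

Consider the set of $t\in[0,1]$ for which $\phi=M(-t\nabla g(\phi))$ has a solution. It contains $0$, and it is open by the implicit function theorem. For a solution $\phi\ne0$, let $p'=\phi/\|\phi\|-t\nabla g(0)$ and $\psi=M(p')$. Monotonicity and convexity give
\[
\langle p',\phi-\psi\rangle\le t\langle\nabla g(\phi),\psi-\phi\rangle\le t\big(g(\psi)-g(0)-\langle\nabla g(0),\phi\rangle\big).
\]
Thus $\|\phi\|\le\langle p',\psi\rangle+t(g(\psi)-g(0))$. This is bounded uniformly, because $p'$ ranges over a bounded set. The set of $t$ is therefore closed, and it contains $1$.

Finally, the implicit function theorem shows that the solution is continuously differentiable along every family, with derivative $-(I+M'W)^{-1}M'\,\partial_\theta\nabla g_\theta(\phi)$. So the learner is smooth and history-free.

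(d) \emph{Regularizers.} If $M=\nabla\Phi$, then $\Phi$ is convex. For its conjugate $R$, equation \eqref{eq:char} is equivalent to $-\nabla g(\phi)\in\partial R(\phi)$. If $A$ commutes with orthogonal maps, then so does $M$. In that case $M(0)=0$ and $M(p)=m(\|p\|)p/\|p\|$ for a scalar function $m$, so $M$ is the gradient of $\int_0^{\|p\|}m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}
\begin{proof}[Proof of (i)]
We show by induction that $\|r(\phi^k)\|\le\gamma^2\Lambda_k/\beta$. This holds for $k=0$. If it holds for some $k<K$, then the next step has length at most $\gamma/\beta$, and Taylor's formula gives
\[
\|r(\phi^{k+1})\|\le\Big(1-\frac1{\Lambda_k}\Big)\frac{\gamma^2\Lambda_k}\beta+\frac{\gamma^2}{2\beta}=\frac{\gamma^2\Lambda_{k+1}}\beta.
\]
All iterates have norm at most $K\gamma/\beta\le2b/\gamma$.

The flow $\dot x=-J(x)^{+}r(\phi^K)$ from $\phi^K$ satisfies $r(x(t))=(1-t)r(\phi^K)$. Its speed is at most $\gamma\Lambda_K/\beta\le b/\gamma$. It therefore stays in a compact subset of $\Omega$ and reaches a zero at $t=1$. Hence a nearest zero $\phi^*$ exists, at distance at most $\gamma\Lambda_K/\beta$ from $\phi^K$. Its multiplier satisfies $\beta\|\nu\|\le\beta\|\phi^*-\phi^K\|/\gamma\le\Lambda_K<1$.

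Whenever $\beta\|\nu\|<1$, the Lagrangian $\frac12\|\cdot-\phi^K\|^2+\nu^Tr$ is strongly convex on $\Omega$. Any solution of the optimality conditions with such a multiplier is thus the unique nearest zero, and the matrix in \eqref{eq:kkt} is invertible. The implicit function theorem now shows that the learner is smooth. Its derivative involves the model only at $\phi^0,\dots,\phi^{K-1},\phi^*$. These are at most $K+1=\max\{1,\lfloor2\Lambda\rfloor\}$ points, and $K=0$ if $\Lambda<1$.
\end{proof}

\begin{proof}[Proof of (ii)]
First, $s\ge1$. A learner with history $0$ is constant along the family $(b-\omega\gamma\phi_1,\gamma\phi_2,\dots,\gamma\phi_n)$, $\omega\in[1,6]$, but no point has residual at most $b/2$ at both ends. This settles the case $\Lambda<C_0$.

Otherwise, let $d=\lfloor\Lambda/C_0\rfloor$ and work in $\cR_0$. Define
\[
m(v)=\max_{r\in\cK_v}|S(r)\cap U_v|.
\]
Lemma~\ref{lem:sens} gives $m(v)\le s$. We prove by induction from the leaves that $m(v)\ge d-j+1$ for every node $v$ of depth $j$. At the root, this gives $s\ge d+1>\Lambda/C_0$.

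(a) \emph{Leaves.} Let $r_{v,\omega}$ be the tree model that leads to a leaf $v$ with weight $\omega\in[1,6]$. Each of its $d$ internal terms is at least $-2$, so
\begin{equation}\label{eq:leaf}
r_{v,1}\ge\tfrac34b_0-\Gamma(z_v-3).
\end{equation}
At $\phi=A(r_{v,1})$ we therefore have $\Gamma(z_v-3)\ge b_0/4$. Consequently,
\[
r_{v,6}(\phi)=r_{v,1}(\phi)-5\Gamma(z_v-3)\le-\tfrac34b_0,
\]
and so $A(r_{v,6})\ne A(r_{v,1})$. Thus $\frac d{d\omega}A(r_{v,\omega})\ne0$ for some $\omega$. The direction of this segment is supported in $U_v$, and Lemma~\ref{lem:sens} gives $m(v)\ge1$.

(b) \emph{Internal nodes.} Let $v$ have depth $j<d$, and put $m=d-j\ge1$. By induction, each child $c$ has a model $r_c\in\cK_c$ for which $S_c=S(r_c)\cap U_c$ has at least $m$ points. Suppose for a contradiction that $m(v)\le m$. Then $S_c=S(r_c)\cap U_v$ and $|S_c|=m$.

The points of each $S_c$ together see fewer than $dn_0$ children of $v$. Since $\binom N2>Ndn_0$, there are distinct children $c,c'$ such that no point of $S_c$ sees $c'$ and no point of $S_{c'}$ sees $c$. In particular, $S_c\subset O_{c,c'}$ and $S_{c'}\subset O_{c',c}$, and the sets $S_c$ and $S_{c'}$ are disjoint.

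Let $r^*$ be the model that Lemma~\ref{lem:glue} gives for $r_c$ and $r_{c'}$. Applying Lemma~\ref{lem:persist} on each of the two segments from $r_c$ to $r^*$ shows that $S(r^*)\cap U_v=S_c$. The same argument, started from $r_{c'}$, shows that $S(r^*)\cap U_v=S_{c'}$. These sets are disjoint and nonempty, which is a contradiction. Hence $m(v)\ge m+1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pl}}
\begin{proof}
For the lower bound, take $b=\sqrt{2\Delta}$, $\gamma=\sqrt\mu$ and $\beta=\rho/(2b)$, so that $\Lambda=\rho/(2\mu)$. Let $\chi$ be smooth, even and convex, with $\chi(t)=t^2/2$ for $|t|\le b$ and $|\chi'|\le2b$. For a scalar $r\in\cR$, the loss $g=\chi\circ r$ satisfies $g(0)\le\Delta$ and $\nabla^2g\succeq-2b\beta I=-\rho I$. Where $g\le\Delta$, we have $\|\nabla g\|^2=r^2\|\nabla r\|^2\ge2\mu g$. Thus $g\in\mathcal P$. The learner $r\mapsto A(\chi\circ r)$ is smooth, needs no more history than $A$, and attains $|r|\le b/2$. Theorem~\ref{thm:tight}(ii) applies.

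For the upper bound, let $\lambda=\rho+\mu$ and $\phi^0=0$, and take the proximal steps
\[
\phi^{k+1}=\argmin_{\phi\in\Omega}\Big\{g(\phi)+\frac\lambda2\|\phi-\phi^k\|^2\Big\}.
\]
Write $g_k=g(\phi^k)$ and $l_k=\|\phi^{k+1}-\phi^k\|$. Whenever the minimizer exists, we have $g_k\ge g_{k+1}+\lambda l_k^2/2$ and $\lambda^2l_k^2=\|\nabla g(\phi^{k+1})\|^2\ge2\mu g_{k+1}$. These inequalities imply $g_k\ge(1+\mu/\lambda)g_{k+1}$ and
\[
\sqrt{g_k}-\sqrt{g_{k+1}}\ge\frac{\lambda l_k}{\sqrt{2\mu}}\Big(\sqrt{1+\mu/\lambda}-1\Big)\ge\frac{l_k}3\sqrt{\frac\mu2}.
\]
By induction, the closed ball of radius $\sqrt{2g_k/\lambda}$ about $\phi^k$ lies within distance $3\sqrt{2\Delta/\mu}$ of the origin, and hence in $\Omega$. Outside this ball the proximal objective exceeds $g_k$, so the next minimizer exists.

Each proximal objective is strongly convex. By the implicit function theorem, $\phi^s$ is a smooth learner with $H(g)=\{\phi^1,\dots,\phi^s\}$. The bound follows from $\log(1+\mu/\lambda)\ge\mu/(2\lambda)$.
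\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}
\begin{proof}
Let $d=4s$ and work in $\cR_0$. For a leaf $w$, let $r_w=r_{w,1}$, and let $v_0,\dots,v_d=w$ be the path from the root. The \emph{level} of a point $\phi$ is the largest $j$ with $z_{v_j}(\phi)>\frac52$. By \eqref{eq:leaf}, we have $z_w(X_s(r_w))>3$, so $X_s(r_w)$ has level $d$. Call $k\in\{0,\dots,d-1\}$ \emph{bad for $w$} if some $X_i(r_w)$ has level $k$. Each leaf has at most $s-1$ bad values. Hence some $k$ is bad for less than a quarter of the leaves.

Choose $(w,w')$ uniformly among the ordered pairs of leaves whose last common ancestor $v$ has depth $k$. Let $c,c'$ be the corresponding children of $v$. Each leaf is uniformly distributed, and given $w$, the child $c'$ is uniform among $N-1$ siblings. The probability that some $X_i(r_w)$ sees $c'$ is therefore at most $sn_0/(N-1)<\frac18$. The same holds with the roles exchanged. By a union bound, we can fix a pair such that $k$ is bad for neither leaf, no $X_i(r_w)$ sees $c'$, and no $X_i(r_{w'})$ sees $c$.

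Each function $z_u$ is $\sqrt2$-Lipschitz. Consider the ball of radius $\frac14$ about $X_i(r_w)$, intersected with $\Omega$. On this ball, $z_u<1$ for all $u\succeq c'$. If the center has level below $k$, then $z_v<3$ on the ball. If it has level above $k$, then the ball lies in $U_c$. So the ball lies in $O_{c,c'}$ in either case. The symmetric statement holds for $r_{w'}$.

Let $r^*$ be the model that Lemma~\ref{lem:glue} gives for $r_w$ and $r_{w'}$. Since $z_w(X_s(r_w))>3$ and $z_w(X_s(r_{w'}))<\frac12$, the point $X_s(r^*)$ is farther than $\frac18$ from one of these two outputs, say $X_s(r_w)$.

Follow the path from $r_w$ to $r^*$, which has parameter length $2$, until some $X_i$ first reaches distance $\frac18$ from its starting point. Before that time, the direction of the path vanishes within distance $\frac18$ of all the current points. By absolute continuity, that $X_i$ has speed at least $\frac1{16}$ on a set of earlier times of positive measure. One of the two segments contains a part of this set of positive measure. Undoing the normalization multiplies lengths by $\ell=b/(6400\gamma s)$, and $\ell/16\ge\delta$.
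\end{proof}

\end{document}
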